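\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1}\quad}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{Cellular Tree Classifiers with Small Cells}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
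\end{center}

\begin{abstract}
\noindent In a cellular tree classifier, every node is a copy of one machine, which decides from its own data whether to vote or to split. How large must this machine be? A good decision seems to require a look at much of the subtree below it. We show that a few data points and counters suffice. Our cells read their data once, never undo a split, and tell their children nothing. Yet the excess risk is at most a constant times that of the best pruning with $k$ leaves, plus a term of order $\sqrt{k/n}\log^9n$, for all $k$ at once. Universal consistency and adaptive, nearly minimax rates follow. We also determine what more memory buys. If the Bayes rule consists of $k$ intervals and the noise margin is $h$, then the minimax excess risk of comparison-based cells with $M$ words of memory is $\min\{\sqrt{k/n},\,k/(nh)+\sqrt{k/(nM)}\}$, up to logarithmic factors and under a mild condition on the cell.
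\medskip

\noindent\emph{Index Terms} --- Classification, tree classifiers, cellular computation, stopping rules, data streams, bounded memory, oracle inequalities, minimax lower bounds.
\medskip

\noindent\emph{2020 Mathematics Subject Classification}: 62H30, 62G20, 62L12.
\end{abstract}

\section{Introduction}
\subsection{The problem}
This paper asks how much a node of a classification tree has to remember. Let $(\bX,Y)$ take values in $\R^d\times\{0,1\}$ and have distribution $P$. Write $\mu$ for the law of $\bX$, and set $\eta(\bx)=\P\{Y=1|\bX=\bx\}$. A classifier $g$ has error probability $L(g)=\P\{g(\bX)\ne Y\}$, whose smallest value is the Bayes error $L^\star$. From $n$ independent copies of $(\bX,Y)$ we build a classifier $g_n$, and we judge it by its excess risk $\E L(g_n)-L^\star$.
\medskip

\citet{BD} proposed to build $g_n$ from identical units, called cells. A cell receives data and either takes a majority vote, or splits the data and hands the parts to new cells. It knows neither $n$ nor its place in the tree, and it never hears back from its children. One motivation is data too massive for any single computer. Biau and Devroye constructed two consistent classifiers of this kind. They left open the rates of convergence and the whole question of minimax lower bounds.
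\medskip

Their two constructions show where the difficulty lies. In the first, a cell holding $N$ points stops with probability $1/\log^\beta N$. This decision is cheap, but the root stops so often that the rate is at best logarithmic. In the second, a cell grows a private subtree with a polynomial number of leaves and examines its error. The root is then itself a massive computer. If a cell may do that, then it may as well grow and prune the entire tree, and the work is no longer distributed. So we ask whether cells can be both good and {\bf small}.
\medskip

We give two answers. First, a cell that stores a bounded number of data points and counters, and reads its data once, can stop the tree almost as well as an oracle can prune it (Theorem \ref{upper}). Its memory is of the order needed to count its own vote. Second, we prove a minimax lower bound for cells with $M$ words of memory (Theorem \ref{lower}), which our construction matches up to logarithmic factors. Together, the theorems say that the distribution-free rate $\sqrt{k/n}$ costs essentially no memory, and that improving it by a factor $u$ under a margin condition costs about $u^2$ words in every cell.

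\subsection{Pruning, stopping and streaming}
Since \citet{CART}, the standard way to choose the size of a tree has been to grow it too large and then prune. Oracle inequalities for pruned or globally optimized trees are due, among others, to \citet{KM}, \citet{SN}, \citet{Gey}, \citet{BCDD} and \citet{XGT}. These bounds have far better logarithmic factors than ours, and some allow the oracle to choose the splits as well. The procedures, however, store the sample and compare whole subtrees. Less is known about stopping rules. \citet{XCT} recently obtained locally adaptive rates for regression trees that stop when the impurity decrease is small. Their threshold depends on $n$, and they assume that the signal in each node is visible after one split.
\medskip

The closest relatives of our classifier are the Hoeffding trees of \citet{DH}, whose leaves watch a stream and split irrevocably. Their theory mainly concerns the validity of individual splits \citep[see][]{AMV}. The consistent online trees of \citet{DMF} and \citet{MGS17} use the depth of a node or the global sample size. Online competition with the best pruning is possible by the weighting method of \citet{HS}; see also \citet{MGS21}. That method maintains the unpruned tree and sends messages from the leaves to the root. We know of no earlier classifier that competes with the best pruning using small nodes and no messages.
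\medskip

Three ideas are borrowed. Looking ahead is the principle of the second classifier of \citet{BD}. Exploring a large tree along one random branch at a time goes back to \citet{Knuth}. Finally, our lower bound rests on a version of the needle problem for data streams \citep{LZ,BGLWWZ}. We need many sparse needles, a case that lies between the single needle of those papers and the dense perturbations of \citet{DGKR}; related planted problems are treated by \citet{GHPS}. We prove the required bound directly. The accounting of information follows \citet{BGW}, and hybrid arguments over dyadic time scales appear in \citet{Dinur}.

\section{Sequential cells}
\subsection{A mathematical model}
A \emph{sequential cell} reads observations one at a time and may toss private coins. Its \emph{age} is the number of observations it has read. At a stopping time $\tau\in\{1,2,\ldots,\infty\}$, its \emph{lifetime}, it divides: it names a Borel set $S$, and two blank copies of the cell are born. From then on it is a mere switch, which forwards each new observation to the first child if $\bX\in S$ and to the second otherwise. The observations that it has read are not passed on.
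\medskip

The data are fed to one root cell. At time $n$, the undivided cells, or leaves, correspond to a partition $\cP_n$ of $\R^d$. On each leaf, $g_n$ is the majority vote of the observations read by that leaf, with ties and empty votes going to class $0$. This is a randomized cellular classifier in the sense of \citet{BD}, in which an input of size $N$ is split if and only if $\tau\le N$. The one difference is that a cell consumes $\tau$ observations, where theirs consume only the points on the cuts. In particular, the tree for $n+1$ observations extends the tree for $n$.
\medskip

A cell has \emph{size} $M$ if, at every age $N$, its state consists of at most $M$ of the points $\bX_i$ that it has read and at most $M\log_2(N+2)$ bits.
\medskip

Our stopping rule can be combined with many ways of splitting. A \emph{splitting rule} $\sigma$ is a measurable, possibly randomized, map that turns $q$ observations into a Borel set $S$. Let $P_A$ be the law of $(\bX,Y)$ given $\bX\in A$. The \emph{full tree} $\cT$ of $P$ is the infinite random tree with root $\R^d$ in which each node $A$ has children $A\cap S$ and $A\setminus S$, where $S$ is obtained by applying $\sigma$ to $q$ fresh observations from $P_A$. Nodes of measure zero play no role and are split arbitrarily. We call $\sigma$ \emph{balanced} for $P$ if there is a $\rho<1$ such that, almost surely, at every node of positive measure,
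\begin{equation}\label{balance}
\E\big[V^2+(1-V)^2\,\big|\,A\big]\le\rho,\qquad\mbox{where }V=\frac{\mu(A\cap S)}{\mu(A)}.
\end{equation}
Here are three examples.
\begin{enumerate}
\item The \emph{random $k$-$d$ tree} cuts through the first observation, perpendicularly to an axis chosen uniformly at random. If the marginals of $\bX$ are nonatomic, then $V$ is uniform and $\rho=2/3$.
\item The \emph{random search tree} on $[0,1)^d$ takes $S=\{\bx:\bx\preceq\bX_1\}$. Here $\preceq$ is the Morton order, that is, the lexicographic order of the interleaved binary digits of the coordinates. For $d=1$ it is the usual order, and in general every dyadic cube is an interval for $\preceq$. If $\mu$ is nonatomic, then again $\rho=2/3$.
\item Consider any rule that makes an axis-parallel cut through one of its $q$ observations, for instance the best such cut for the Gini index. With nonatomic marginals, the $qd$ candidate values of $V$ are uniform. With probability at least $1/2$ they are all at distance at least $1/(4qd)$ from $0$ and $1$, so that $\rho=1-1/(8qd)$ will do.
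\end{enumerate}
A \emph{pruning} $T$ is a finite subtree of $\cT$ that contains the root and in which every node has zero or two children. It has $|T|$ leaves, and $L(T)$ is the smallest error probability of a classifier that is constant on each leaf. The oracle with which we compete knows $P$, sees all of $\cT$, and then picks $T$.

\subsection{Can a small cell know when to stop?}
The benefit of a split may appear only many levels further down, in a few nodes out of a great number. A small cell cannot watch all these nodes. It can, however, watch them in turn, and the following heuristic suggests that this is enough.
\medskip

Suppose that the vote of the cell is wrong on $k$ of its descendants, each of relative mass $p$, on which $|2\eta-1|\approx\delta$. Not splitting costs $G=kp\delta$. A random branch meets one of these nodes with probability $kp$, and it takes about $1/(p\delta^2)$ observations to determine the majority class of a node of that mass. The first discovery thus comes after about
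$$\frac1{kp}\times\frac1{p\delta^2}=\frac k{G^2}$$
observations. By age $n$, the cell notices any loss above $\sqrt{k/n}$, which is the statistical price of $k$ leaves anyway. Conversely, it is unlikely to notice a loss $G$ before age $1/G^2$, and by then it can afford to train new children. The slowness of the search takes the place of a complexity penalty.
\medskip

Two obstacles remain. A cell does not know $n$, so it cannot make its probability of error as small as $1/n$, and needless divisions will occur all over the tree. Also, every division replaces an experienced voter by two ignorant ones. Section 3 gives a rule that survives both, and Section 4 shows that it uses its memory nearly optimally. The proofs occupy Sections 5 to 7.

\section{A cellular tree classifier with small cells}
Fix a splitting rule $\sigma$, with constants $q$ and $\rho$, and a power of two $M\ge1$. Set
$$t_r=r^{14}2^r\qquad\mbox{and}\qquad x_r=\sqrt{2^r\min(M,2^r)}.$$
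Let $\kappa$ be the least integer with $\rho^\kappa\le1/16$, and let $r_0\ge20$ be the least integer such that
\begin{equation}\label{r0}
t_{r_0-1}\ge q,\qquad r_0^{11}\ge96\kappa,\qquad\sum_{r\ge r_0}48\kappa r^32^{-r}(1+\log t_r)\le\frac1{32}.
\end{equation}
Note that $t_{r+1}\le4t_r$ for $r\ge r_0$.
\medskip

The cell applies $\sigma$ to its first $q$ observations and keeps the resulting set $S$ for the day it divides. For $r\ge r_0$, its observations number $t_{r-1}+1,\ldots,t_r$ form \emph{epoch} $r$. A \emph{scan} of epoch $r$ is a triple $(j,\delta,Q)$, where $j$ is an integer, $\delta$ and $Q$ are powers of two, and
$$0\le j\le\kappa r,\qquad2^{-r/2}\le\delta\le1/2,\qquad1\le Q\le\delta x_r.$$
With a scan we associate the integers
$$M'=\min(M,Q),\qquad\ell=2^rM'/Q,\qquad s=16r/\delta^2.$$
The scan consists of $24Q/M'$ consecutive \emph{rounds}, each of which proceeds as follows.
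\begin{enumerate}
\item Store the next $M'$ points, called \emph{anchors}. Create one \emph{virtual node}, $\R^d$, at level $0$.
\item Read $\ell$ more observations. Give each to the virtual node that contains it, if there is one.
\begin{itemize}
\item A virtual node at a level less than $j$ waits for $q$ observations and is then split by $\sigma$. It is replaced by those of its children that contain an anchor.
\item A virtual node at level $j$ waits for $s$ observations and averages their values of $2Y-1$. It is a \emph{witness} for class $1$ if the average is at least $\delta$, and for class $0$ if the average is at most $-\delta$.
\end{itemize}
\item Erase the anchors and the virtual nodes. Remember only which classes have had a witness in this epoch.
\end{enumerate}
There are at most $\kappa r^3$ scans, and each uses $24(Q+2^r)\le48\cdot2^r$ observations. By (\ref{r0}) they fit in the epoch, one after the other. The remaining observations serve only for the vote. The stopping rule is:
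\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\textsf{Let $R$ be the first epoch in which both classes have a witness. Draw $\tau$ uniformly from $\{t_R+1,\ldots,2t_R\}$, and divide at age $\tau$. If there is no such epoch, never divide.}
\end{minipage}}
\end{center}
There are never more than $M$ virtual nodes. In our three examples they are boxes or intervals delimited by data points, so the cell has size $\mathrm O(M)$, with a constant depending on $q$ and $d$. For $M=1$ it follows a single branch at a time. Define
$$\pi(h)=\P\{|2\eta(\bX)-1|<h\}.$$
\begin{theo}\label{upper}
Let $g_n$ be the classifier defined above, and assume that $\sigma$ is balanced for $P$. There is a constant $C$, depending only on $q$ and $\rho$, such that for all $n\ge2$, all $h\in(0,1]$ and every pruning $T=T(\cT)$,
$$\E L(g_n)-L^\star\le C\left\{a\,\big(\E L(T)-L^\star\big)+h\Big(\pi(h)+\frac1M\Big)+\frac{\E|T|\log^{18}n}{nh}\right\},$$
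where $a=\min(\sqrt M,1/h)$. In particular, for $M=1$,
\begin{equation}\label{one}
\E L(g_n)-L^\star\le C\inf_T\left\{\E L(T)-L^\star+\sqrt{\frac{\E|T|}n}\,\log^9n\right\}.
\end{equation}
\end{theo}
The cell uses none of $n$, $h$ and $T$, and nothing is assumed about $\eta$. The term $1/M$ has a simple reading: a cell with $M$ words behaves as if a further fraction $1/M$ of the population had labels of pure noise.

\begin{cor}\label{cons}
With the random $k$-$d$ tree and any fixed $M$, one has $\E L(g_n)\to L^\star$ whenever the marginals of $\bX$ are nonatomic.
\end{cor}
\pf{Corollary \ref{cons}} Take $h=n^{-1/2}$ and let $T_j$ be the full tree cut at level $j$. Then $\limsup_n\E L(g_n)-L^\star\le C\sqrt M(\E L(T_j)-L^\star)$. This tends to $0$ as $j\to\infty$, by Lemma \ref{kd}.\fin

\begin{rem}
Atoms are easily accommodated. Attach an independent uniform mark to each coordinate of each point, the test point included, and use the marks to break ties in comparisons. This amounts to replacing a coordinate $x$, with distribution function $F$ and mark $U$, by $F(x-)+U(F(x)-F(x-))$. The new marginals are uniform and $L^\star$ is unchanged. Corollary \ref{cons} then holds for every distribution.
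\end{rem}

\begin{cor}\label{int}
Use the random search tree, and let $\mu$ be nonatomic on $[0,1)^d$. Let $g$ be any classifier that is constant on each part of a partition into $k$ intervals for $\preceq$. Then, for all $n\ge2$ and $h\in(0,1]$,
$$\E L(g_n)-L^\star\le C\left\{a\,\big(L(g)-L^\star\big)+h\Big(\pi(h)+\frac1M\Big)+\frac{k\log^{19}n}{nh}\right\},$$
where $C$ is a universal constant.
\end{cor}
\pf{Corollary \ref{int}} Let $D=\lceil2\log n/\log(3/2)\rceil$. Form $T$ by splitting the nodes of level less than $D$ that meet two of the intervals. Fewer than $k$ nodes per level do so. Hence $|T|\le kD$, and $L(T)$ exceeds $L(g)$ by at most $k$ times the largest mass at level $D$. By (\ref{balance}), the expected sum of the squared masses at level $D$ is at most $(2/3)^D\le n^{-2}$. Thus $\E L(T)\le L(g)+k/n$, and Theorem \ref{upper} applies.\fin

For example, let $\eta$ be H\"older with exponent $\beta\in(0,1]$, and suppose that for each $j$ the measure $\mu$ is carried by $\mathrm O(2^{jd'})$ dyadic cubes of side $2^{-j}$. This always holds with $d'=d$. The best classifier that is constant on these cubes has excess risk $\mathrm O(2^{-j\beta})$ and needs $\mathrm O(2^{jd'})$ intervals. With $M=1$, optimizing over $h$ and $j$ gives
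$$\E L(g_n)-L^\star=\mathrm O\left(\Big(\frac{\log^{19}n}n\Big)^{\beta/(2\beta+d')}\right).$$
For integer $d'$ this exponent is minimax among all classifiers \citep{Yang}. The cell attains it without knowing $\beta$ or $d'$.

\begin{rem}
The constants and the powers of the logarithm were chosen to keep the proof short, and as it stands the rule is not a practical one. Note also that the oracle chooses where to stop and not where to cut. We do not know whether small cells can compete with all axis-parallel trees.
\end{rem}

\section{A minimax lower bound}
We now show that the term $1/M$ is not an artifact of our construction. Let $d=1$, and consider an arbitrary sequential cell of size $M$ that cuts at the current point or at one of its stored points. The cut may depend on everything the cell has learned, and it need not be balanced. We call the cell \emph{ordinal} if it uses the points only through comparisons. That is, all its actions on reading $(X,Y)$ are determined by its age, its bits, the label $Y$, fresh coins, and the relative order of $X$ and the stored points. This is the invariance under monotone transformations enjoyed by the trees of \citet{BD}. It prevents a cell from reading its depth off the coordinates. With the random search tree, the cell of Section 3 is ordinal.
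\medskip

Let $\mathcal M(k,h)$ be the class of distributions on $[0,1)\times\{0,1\}$ such that $\mu$ is nonatomic, $|2\eta-1|\ge h$, and the Bayes rule is constant on each of at most $k$ intervals. Let $P_0$ be the distribution with $X$ uniform and $\eta\equiv3/5$. We call a cell \emph{regular} if
$$\E L(g_n)-L^\star=\mathrm o(n^{-1/4})\quad\mbox{under }P_0.$$
Since $P_0\in\mathcal M(1,1/5)$, a cell that is not regular is far from the rates below for infinitely many $n$.

\begin{theo}\label{lower}
There are universal constants $c>0$ and $k_0$ such that, for every regular ordinal cell of size $M$, all $k\ge k_0$ and all $n\ge\max(k,M)$,
$$\sup_{P\in\mathcal M(k,1/5)}\E L(g_n)-L^\star\ge\frac c{\log^2n}\sqrt{\frac k{nM}}.$$
The supremum may be restricted to distributions with $X$ uniform.
\end{theo}

\begin{cor}\label{minimax}
Let $0<h\le1/5$, $k\ge k_0$ and $n\ge\max(k,M)$. Up to powers of $\log n$, the minimax excess risk over $\mathcal M(k,h)$ of regular ordinal cells of size $\mathrm O(M)$ is
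$$\min\left\{\sqrt{\frac kn},\ \frac k{nh}+\sqrt{\frac k{nM}}\right\}.$$
For each $M$, a single cell attains it for all $n$, $k$ and $h$.
\end{cor}
\pf{Corollary \ref{minimax}} Round $M$ to a power of two, and apply Corollary \ref{int} to the Bayes rule, with $h$ replaced first by $\sqrt{k/n}$ and then by $\min(h,\sqrt{kM/n})$. This gives the upper bound, and shows that our cell is regular. For the lower bound, combine Theorem \ref{lower} with the bound of \citet{MN}: if the Bayes rule ranges over a class of VC dimension $k\ge2$, $|2\eta-1|\ge h$ and $n\ge k$, then every classifier has worst-case excess risk at least a constant times $\min\{\sqrt{k/n},k/(nh)\}$. Their distributions live on $k$ points, and spreading each point over an interval changes nothing.\fin

It takes both constraints, small memory and ignorance of $n$, to create this barrier. Take $X$ uniform and $h=1/5$. By Corollary \ref{minimax}, cells with about $n/k$ words reach $k/n$ up to logarithms. So does a histogram with $n/(C\log n)$ equal bins, for a large constant $C$. It needs only one counter per bin, but it must be told $n$.

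\section{Proof of Theorem \ref{upper}}
\subsection{Notation and preliminary results}
The letters $C$ and $c$ denote positive constants that depend only on $q$ and $\rho$ and may change from line to line. Fix $h\in(0,1]$. Let $f=2\eta-1$, with positive and negative parts $f_+$ and $f_-$. For a Borel set $A$, put
$$\nu(A)=\int_Af\,\mathrm d\mu,\qquad\Gamma(A)=\min\Big(\int_Af_+\mathrm d\mu,\int_Af_-\mathrm d\mu\Big),$$
$$W(A)=h\,\mu(A\cap\{|f|<h\}),\qquad\bar f(A)=\frac{\nu(A)}{\mu(A)},\qquad\gamma(A)=\frac{\Gamma(A)}{\mu(A)}.$$
For a pruning $T$, let $\cE(T)$ be the sum of $\Gamma(B)$ over its leaves $B$.
\begin{fact}\label{fact}
\begin{enumerate}
\item[]
\item[$(i)$] If $A_1,A_2,\ldots$ are disjoint subsets of $A$, then $\sum_i\Gamma(A_i)\le\Gamma(A)$.
\item[$(ii)$] $\int_Af_\pm\,\mathrm d\mu=\Gamma(A)+\nu(A)_\pm$. Thus a constant decision on $A$ contributes $\Gamma(A)$ to the excess risk if it agrees with the sign of $\nu(A)$, and $\Gamma(A)+|\nu(A)|$ otherwise. In particular, $\cE(T)=L(T)-L^\star$.
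\item[$(iii)$] If $|\bar f(A)|\le h/2$, then $|\nu(A)|\le W(A)+2\Gamma(A)$.
\item[$(iv)$] The sum of $\mu(A)^2$ over the nodes at level $j$ of $\cT$ has expectation at most $\rho^j$.
\end{enumerate}
\end{fact}
\noindent{\bf Proof}\quad Statements $(i)$ and $(ii)$ follow from the definitions, and $(iv)$ follows from (\ref{balance}) by induction. For $(iii)$, write
$$2|\nu(A)|\le h\mu(A)\le W(A)+\int_A|f|\,\mathrm d\mu=W(A)+2\Gamma(A)+|\nu(A)|.$$
\fin

It is convenient to generate the data at the leaves. From the top down, attach three independent \emph{inputs} to each node $A$: an infinite stack of i.i.d.\ observations from $P_A$, the coins of the cell, and a sequence of i.i.d.\ uniform routing variables. The stack and the coins determine the split of $A$ and its lifetime $\tau_A$. At each time, a token leaves the root. At a divided node $A$, it uses the next routing variable to move to the child $B$ with probability $\mu(B)/\mu(A)$. When it reaches a leaf, that leaf reads the next element of its stack. Given all that has been read before, this element has law $\sum_A\mu(A)P_A=P$, the sum being over the current leaves. So we recover the process of Section 2. Two properties are now plain.
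\begin{enumerate}
\item[(A)] Whether $A$ is born by time $n$, and the number $N(A)$ of tokens that have reached it by then, depend only on the inputs of its strict ancestors. This holds for every sequential cell.
\item[(B)] For the cell of Section 3, given $\cT$, the lifetimes are independent of each other and of the routing variables, and the law of $\tau_A$ depends only on $P_A$. Indeed, the epochs do not use the observations that determine the split.
\end{enumerate}
The same construction describes a round. Its virtual nodes belong to a fresh copy of the full tree cut at level $j$, which is independent of the anchors.
\medskip

The next two propositions concern a single cell fed with i.i.d.\ observations from $P$, and we write $\gamma=\Gamma(\R^d)$. They will be applied to the laws $P_A$, for which $\sigma$ is also balanced. The first says that a cell does not divide too early. Define
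$$\omega(N)=2(N+1)\,\E\left[\frac{\mathbf 1_{[\tau\le N]}}{N-\tau+1}\right].$$
\begin{pro}\label{early}
One has $\omega(N)=0$ for $N\le t_{r_0}$. If $t_r<N\le t_{r+1}$ with $r\ge r_0$, then $\omega(N)\le Cr$, and
$$\omega(N)\le\frac12\qquad\mbox{whenever}\qquad\gamma\le\gamma_r\stackrel{\mathrm{def}}=\frac c{r^4x_r}.$$
\end{pro}
\pf{Proposition \ref{early}} The first claim holds because $\tau>t_{r_0}$. Let $t_r<N\le t_{r+1}$, so that $\tau\le N$ forces $R\le r$, and condition on $R=u\le r$. If $4t_u\le N$, then $N-\tau+1\ge(N+1)/2$. Otherwise $N+1\le4t_u$, and the expectation in $\omega(N)$ is at most $(1+\log t_u)/t_u$ because $\tau$ is uniform on $t_u$ values. Therefore
\begin{equation}\label{omega}
\omega(N)\le8\sum_{u=r_0}^r(1+\log t_u)\,\P\{R=u\}\le Cr.
\end{equation}
Assume by symmetry that $\gamma=\int f_-\mathrm d\mu$. Consider one anchor in a scan $(j,\delta,Q)$ of epoch $u$, and let $B$ be the node at level $j$ that contains it. Since $\E\bar f(B)_-\le\gamma$, the inequalities of Markov and Hoeffding show that $B$ is a witness for class $0$ with probability at most
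$$\P\{\bar f(B)\le-\delta/2\}+e^{-s\delta^2/8}\le\frac{2\gamma}\delta+4^{-u}.$$
The scan has $24Q$ anchors in all, and $Q\le\delta x_u\le2^u$. Summing over the scans,
$$\P\{R=u\}\le48\kappa u^3(\gamma x_u+2^{-u}).$$
Insert this in (\ref{omega}), and use (\ref{r0}) and $x_{u+1}\ge\sqrt2x_u$. We get $\omega(N)\le1/4+Cr^4x_r\gamma$.\fin

The second proposition says that a cell does not divide too late.
\begin{pro}\label{late}
Let $T$ be a pruning of the full tree, possibly depending on additional randomness. Put $\varepsilon=\E\cE(T)$ and $k'=\E|T|-1$. There is a constant $C_0=C_0(q,\rho)$ such that, for all $n\ge2$,
$$\Big(\gamma-C_0\big(\varepsilon+W(\R^d)+h/M\big)\Big)\,\E\min(\tau,n)\le\frac{Ck'\log^{17}n}h.$$
\end{pro}
\pf{Proposition \ref{late}} Call the first factor $G$. We may assume that $G>0$ and $k'<\infty$. Fix an epoch $r$ and write $m=2^r$.
\medskip

Say that a realization of the full tree is \emph{good} if all its nodes at level $\kappa r$ have mass at most $1/m$, and it has a pruning $T'$ with $\cE(T')\le8\varepsilon$ and $|T'|-1\le8k'$. By Markov's inequality and Fact \ref{fact}$(iv)$, this has probability at least $3/4-m^2\rho^{\kappa r}\ge1/2$. Say that a node $B$ is \emph{visible} to the scan $(j,\delta,Q)$ if it is at level $j$, $\bar f(B)\ge2\delta$ and $\mu(B)\ell\ge4(qj+s)$. Let $p=p(j,\delta,Q)$ be the total mass of the visible nodes.
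\medskip

\noindent\emph{Step 1. If some good tree has $Qp<1$ for all scans, then $G\le C_0k'r^3/(hm)$.}

If $|T'|=1$, then $\gamma\le8\varepsilon$, which is excluded once $C_0\ge8$. Hence $|T'|\le2(|T'|-1)\le16k'$. By Fact \ref{fact}$(ii)$,
$$\gamma\le\int f_+\mathrm d\mu=\cE(T')+\sum_B\nu(B)_+,$$
where $B$ runs over the leaves of $T'$. Those with $\bar f(B)\le h/2$ contribute at most $W(\R^d)+2\cE(T')$ in all, by Fact \ref{fact}$(iii)$. A leaf deeper than level $\kappa r$ contributes at most $1/m$. A leaf with $h/2<\bar f(B)<4/\sqrt m$ contributes at most $\bar f(B)\le2\bar f(B)^2/h\le32/(hm)$.

Group the other leaves according to their level $j$ and to the power of two $\delta$ such that $2\delta\le\bar f(B)<4\delta$. Then $\max(h/8,m^{-1/2})<\delta\le1/2$, and there are at most $\kappa r^2$ groups. Consider a group with $v\ge1$ leaves. Let $Q$ be the largest power of two not exceeding $\delta\min(x_r,8Mr^2/h)$. Then $Q\ge1$, so $(j,\delta,Q)$ is a scan. The visible leaves of the group contribute at most
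$$4\delta p\le\frac{4\delta}Q\le\frac8{x_r}+\frac h{Mr^2}\le\frac{9h}{Mr^2}+\frac{8r^2}{hm},$$
since $1/x_r=\max(1/m,1/\sqrt{Mm})\le h/(Mr^2)+r^2/(hm)$. As $qj+s\le Cr/\delta^2$, the other leaves of the group contribute at most
$$4\delta v\,\frac{4(qj+s)}\ell\le\frac{Cvr}m\max\Big(\frac1\delta,\frac Q{\delta M}\Big)\le\frac{Cvr^3}{hm}.$$
Summing everything,
$$\gamma\le3\cE(T')+W(\R^d)+\frac{9\kappa h}M+\frac{C|T'|r^3}{hm}.$$
This proves Step 1 for a large enough $C_0$.
\medskip

\noindent\emph{Step 2. If $G>C_0k'r^3/(hm)$, then both classes have a witness in epoch $r$ with probability at least $7/8$.}

By Step 1, every good tree has a scan with $Qp\ge1$, and so
$$\sum_{\mathrm{scans}}\E\min(1,Qp)\ge\frac12.$$
Consider one round, and condition on its copy of the tree. Some anchor lies in a visible node with probability $1-(1-p)^{M'}\ge\frac12\min(1,M'p)$. Given the anchors, fix such a node $B$. The expected number of observations needed to create $B$ and give it $s$ labels is at most $(qj+s)/\mu(B)\le\ell/4$. So time runs out with probability at most $1/4$. The average of the $s$ labels is less than $\delta$ with probability at most $e^{-s\delta^2/2}\le1/4$. The round therefore finds a witness for class $1$ with probability at least $\frac14\E\min(1,M'p)$. The rounds are independent, and $(Q/M')\min(1,M'p)\ge\min(1,Qp)$. Thus class $1$ has no witness with probability at most
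$$\exp\Big(-6\sum_{\mathrm{scans}}\E\min(1,Qp)\Big)\le e^{-3}<\frac1{16}.$$
The same argument, with $-f$ in place of $f$, applies to class $0$.
\medskip

\noindent\emph{Step 3. Conclusion.} Let $r_1$ be the first $r\ge r_0$ that satisfies the condition of Step 2. All later epochs satisfy it too, so
$$\E\tau\le\sum_{i\ge0}2t_{r_1+i}8^{-i}\le4t_{r_1}.$$
Let $r$ be the largest index with $r_0\le r<r_1$ and $t_r\le n$. Then $\E\min(\tau,n)\le4t_{r+1}\le16t_r$ and $G\le C_0k'r^3/(h2^r)$. The product is at most $16C_0k'r^{17}/h$, and $r\le\log_2n$. If there is no such index, then $\E\min(\tau,n)\le4t_{r_0}$, and we conclude by noting that $\gamma\le\varepsilon+\P\{|T|>1\}$, whence $G\le k'$.\fin

\subsection{Proof of the theorem}
Put $\varepsilon=\E\cE(T)$ and $k=\E|T|$, and note that $W(\R^d)=h\pi(h)$. Let $\bX$ be an independent test point, and let $A_i$ be the node of $\cT$ at level $i$ that contains it. Let $b_i$ be the indicator that $A_i$ is born by time $n$, and $N_i=N(A_i)$. Let $\cF_i$ be generated by the position of $A_i$ in the tree and by the inputs of $A_0,\ldots,A_{i-1}$. By (A), $A_i$, $b_i$ and $N_i$ are $\cF_i$-measurable.

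Given $\cF_i$, the split of $A_i$ and its lifetime $\tau\le N_i$, the point $\bX$ goes to a child of relative mass $V$ with probability $V$, and then $N_{i+1}$ is binomial $(N_i-\tau,V)$. If $\tau>N_i$, then $b_{i+1}=N_{i+1}=0$. In particular, with $D=\lceil2\log n/\log(1/\rho)\rceil$,
\begin{equation}\label{shrink}
\E[N_{i+1}|\cF_i]\le\rho N_i\qquad\mbox{and}\qquad\P\{N_D\ge1\}\le n\rho^D\le\frac1n.
\end{equation}
Set
$$\Psi(N)=\min\Big(\frac1{\sqrt{N+1}},\frac1{h(N+1)}\Big),$$
$$\mathcal B_t=\E\sum_{A\in\cP_t}\Gamma(A),\qquad\Sigma=\E\sum_{i\ge0}b_i\Psi(N_i).$$
The last sum has at most $n+1$ nonzero terms. Given $\cF_i$, the vote of the first $N_i$ elements of the stack of $A_i$ has the wrong sign with probability at most $e^{-N_i\bar f(A_i)^2/2}$. For $h/2<x\le1$ we have $xe^{-Nx^2/2}\le4\Psi(N)$. Use this for the leaves with $|\bar f|>h/2$, and Fact \ref{fact}$(iii)$ for the others. By Fact \ref{fact}$(ii)$,
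\begin{equation}\label{dec}
\E L(g_n)-L^\star\le3\mathcal B_n+h\pi(h)+4\Sigma.
\end{equation}

\noindent{\bf The term $\mathcal B_n$.} For a node $A$, let $T_A$ be the subtree of $T$ rooted at $A$ if $A$ is internal to $T$, and the single leaf $A$ otherwise. Let $\mathcal G_A$ be generated by the splits of the strict ancestors of $A$, and define
$$\varepsilon_A=\E[\cE(T_A)|\mathcal G_A],\qquad k_A=\E\big[|T_A|-1\,\big|\,\mathcal G_A\big],$$
$$G_A=\left(\gamma(A)-C_0\Big(\frac{\varepsilon_A+W(A)}{\mu(A)}+\frac hM\Big)\right)_+.$$
Given $\mathcal G_A$, the subtree of $\cT$ at $A$ is a full tree of $P_A$. So (B) and Proposition \ref{late} give
\begin{equation}\label{GA}
G_A\,\E[\min(\tau_A,n)|\cT]\le\frac{Ck_A\log^{17}n}h.
\end{equation}
By (B) again, $\P\{A\in\cP_t|\cT\}$ is $\mathcal G_A$-measurable. Hence
$$\E\sum_{A\in\cP_t}\varepsilon_A=\E\sum_{A\in\cP_t}\cE(T_A)\le\varepsilon,$$
by Fact \ref{fact}$(i)$, because the leaves of the trees $T_A$, $A\in\cP_t$, refine those of $T$. For $t\le n$, the leaves of $\cP_t$ deeper than level $D$ have expected total mass at most $1/n$, by (\ref{shrink}). Since $G_A\le1$,
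$$\mathcal B_t\le C_0\Big(\varepsilon+h\pi(h)+\frac hM\Big)+\frac1n+\E\sum_{A:\,\mathrm{level}\le D}G_A\,\mu(A)\,\P\{A\in\cP_t|\cT\}.$$
Now $\sum_{t=0}^{n-1}\mu(A)\P\{A\in\cP_t|\cT\}$ is the conditional expectation of the number of observations read by $A$ up to time $n$. It is thus at most $\E[\min(\tau_A,n)|\cT]$. The sum of $\E k_A$ over any one level is at most $k$. Finally, $\mathcal B_t$ is nonincreasing in $t$, since the partitions are nested. Averaging over $0\le t<n$ and using (\ref{GA}), we obtain
\begin{equation}\label{bias}
\mathcal B_n\le C\Big(\varepsilon+h\pi(h)+\frac hM+\frac{k\log^{18}n}{nh}\Big).
\end{equation}

\noindent{\bf The term $\Sigma$.} The function $(N+1)\Psi(N)$ is nondecreasing, so
$$\Psi(N_{i+1})\le\Psi(N_i)\frac{N_i+1}{N_{i+1}+1}.$$
If $Z$ is binomial $(N,V)$, then $\E[1/(Z+1)]\le1/((N+1)V)$. The factor $1/V$ cancels the probability of going to that child, and there are two children. Writing $\omega_A$ for the function $\omega$ of the law $P_A$, we get
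$$\E[b_{i+1}\Psi(N_{i+1})|\cF_i]\le b_i\Psi(N_i)\,\omega_{A_i}(N_i).$$
For $r\ge r_0$, let $K_r$ be the number of indices $i$ such that $t_r<N_i\le t_{r+1}$ and $\gamma(A_i)>\gamma_r$. Sum over $i$ and apply Proposition \ref{early}:
\begin{equation}\label{self}
\Sigma\le\Psi(n)+\frac\Sigma2+C\sum_{r:\,t_r<n}r\,\Psi(t_r)\,\E K_r.
\end{equation}
The first index counted by $K_r$ is a stopping time. By (\ref{shrink}) and Markov's inequality, $j$ levels later the count $N_i$ still exceeds $t_r$ with conditional probability at most $4\rho^j$. Hence $\E K_r\le C\,\P\{K_r\ge1\}$.

If $K_r\ge1$, then one of three events occurs.
\begin{enumerate}
\item $N_D\ge1$. This has probability at most $1/n$.
\item $\bX$ lies in a node $A$ that is not internal to $T$ and has $\gamma(A)>\gamma_r$. The maximal such nodes are disjoint, and each is contained in a leaf of $T$. By Fact \ref{fact}$(i)$, their total mass is at most $\cE(T)/\gamma_r$.
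\item $\bX$ lies in an internal node $A$ of $T$, of level less than $D$, that is born and has $N(A)\le t_{r+1}$. Given $\cT$, this has probability at most $2D|T|(t_{r+1}+1)/n$, by Lemma \ref{young}.
\end{enumerate}
Consequently,
$$\E K_r\le C\Big(\varepsilon\,r^4x_r+\frac{k\,t_r\log n}n\Big).$$
The choice of $t_r$ ensures that $x_r\Psi(t_r)\le ar^{-7}$, and clearly $t_r\Psi(t_r)\le1/h$. Only indices $r\le\log_2n$ occur in (\ref{self}), and so
\begin{equation}\label{var}
\Sigma\le C\Big(a\varepsilon+\frac{k\log^3n}{nh}\Big).
\end{equation}
Together, (\ref{dec}), (\ref{bias}) and (\ref{var}) give the first statement of the theorem. For (\ref{one}), take $h=\sqrt{k/n}\log^9n$ if this is at most $1$. Otherwise there is nothing to prove.\fin

\begin{rem}
The work saved in each cell is not shifted to a multitude of cells. With $h=1$, the quantity $\Sigma$ bounds the probability that the next observation reaches a leaf of age zero. Summing (\ref{var}) over time shows that the expected number of cells at time $n$ is $\mathrm O(n\varepsilon+\E|T|\log^4n)$. For the random search tree and a Bayes rule with $k$ intervals, this is $\mathrm O(k\log^5n)$.
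\end{rem}

\section{Proof of Theorem \ref{lower}}
Throughout this section $X$ is uniform. Let $\mathcal A_n$ be the event that, at time $n$, some leaf has length greater than $1/2$. We first show that under $P_0$ a regular cell has a fair chance of keeping such a leaf forever. The reason is that every descendant faces the same problem as the root.
\begin{pro}\label{big}
For a regular ordinal cell, $\P\{\mathcal A_n\}\ge1/10$ under $P_0$, for all $n$.
\end{pro}
\pf{Proposition \ref{big}} Let $u(n)$ be the expected number of cells that have read at least one observation by time $n$. Then $u(t+1)-u(t)$ is the expected mass of the leaves of age zero at time $t$. These leaves vote $0$, which costs $1/5$ per unit of mass. So, by regularity,
$$u(n)\le5\sum_{t=0}^{n-1}\big(\E L(g_t)-L^\star\big)=\mathrm o(n^{3/4}).$$
Suppose that $\P\{\mathcal A_{n_0}\}<1/10$ for some $n_0$, and let $\Omega$ be the complement of $\mathcal A_{n_0}$. On $\Omega$, the maximal nodes $B$ of length at most $1/2$ are all born by time $n_0$, and they form a finite partition. Condition on the inputs of the nodes of length greater than $1/2$. By (A), this determines $\Omega$, the nodes $B$, and the counts $N(B)\le n-1$. Since the cell is ordinal, the subtree at each $B$ is a rescaled copy of the whole process. Thus, for $n\ge n_0$,
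$$u(n)\ge\E\Big[\mathbf 1_\Omega\sum_Bu(N(B))\Big].$$
On $\Omega$ we have $N(B)/n\to\mu(B)$ almost surely, and $\sum_B\mu(B)^{3/4}\ge2^{1/4}$. As $0.9\cdot2^{1/4}>1$, Fatou's lemma provides an $n_1\ge n_0$ such that $\E[\mathbf 1_\Omega\sum_BN(B)^{3/4}]\ge n^{3/4}$ for all $n>n_1$. Since $u(n)\ge1$ for $n\ge1$, induction gives $u(n)\ge(n/n_1)^{3/4}$ for all $n$. This is a contradiction.\fin

Next we perturb $P_0$. Divide $[0,1)$ into $K$ equal \emph{slots}. Let $\xi_1,\ldots,\xi_K$ be independent, equal to $0$ with probability $1-\alpha$ and to each of $\pm1$ with probability $\alpha/2$. Define $P_\xi$ by
\begin{equation}\label{prior}
\eta=\frac{3+\xi_i}5\ \mbox{ on the left half of slot }i,\qquad\eta=\frac{3-\xi_i}5\ \mbox{ on its right half}.
\end{equation}
A slot with $\xi_i\ne0$ is a \emph{needle}. For a large universal constant $C_1$, take
$$K=4\big\lceil C_1\sqrt{knM}\log^2n\big\rceil\qquad\mbox{and}\qquad\alpha=\frac k{4K}\le\frac12.$$
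Call $\xi$ \emph{typical} if there are at most $(k-1)/2$ needles in all, and at least $k/32$ in each quarter of $[0,1)$. By Chebyshev's inequality, this has probability at least $0.99$ when $k_0$ is large enough. For typical $\xi$ we have $P_\xi\in\mathcal M(k,1/5)$. On $\mathcal A_n$, the classifier $g_n$ is constant on a whole quarter, and each needle there costs at least $1/(10K)$. So, for typical $\xi$,
\begin{equation}\label{cost}
L(g_n)-L^\star\ge\frac k{320K}\quad\mbox{on }\mathcal A_n.
\end{equation}

The event $\mathcal A_n$ can be recognized with little memory. At any time, at most one leaf has length greater than $1/2$. Follow that leaf as long as it exists, storing its two endpoints, its age, its bits and its points, with all points rounded down to multiples of $2^{-w}$. The simulation is exact unless two of $0,1,X_1,\ldots,X_n$ have a difference within $2^{1-w}$ of $0$ or $\pm1/2$. For a suitable $w=\mathrm O(\log n)$, this exception has probability at most $0.01$. Once the coins used at each time are fixed, the simulation is a deterministic machine with at most $2^b$ states, where $b=\mathrm O(M\log n)$.

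By Proposition \ref{needles}, the laws of its final state under $P_0$ and under the mixture of the $P_\xi$ are at total variation distance at most
$$C\log n\sqrt{\frac{nb\,\alpha\log(e/\alpha)}K}.$$
Here $\alpha/K\le1/(64C_1^2nM\log^4n)$ and, because $M\le n$, $\log(e/\alpha)=\mathrm O(\log(C_1n))$. The distance is thus at most $0.02$ when $C_1$ is large enough. By Proposition \ref{big}, under the mixture,
$$\P\{\mathcal A_n,\ \xi\mbox{ typical}\}\ge0.1-2\times0.01-0.02-0.01=0.05.$$
In view of (\ref{cost}), some typical $\xi$ has $\E L(g_n)-L^\star\ge k/(6400K)$. This is the announced bound.\fin

\section{Some technical results}
The first lemma is the reason for the random delay in the stopping rule. It says that no node is likely to have been born just before time $n$.
\begin{lem}\label{young}
For the cell of Section 3, every node $A$ at level $i$ and every integer $s\ge1$,
$$\mu(A)\,\P\{A\mbox{ is born by time }n,\ N(A)<s\,|\,\cT\}\le\frac{(2i+1)s}{n+1}.$$
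\end{lem}
\pf{Lemma \ref{young}} Work conditionally on $\cT$, with $\mu(A)>0$. For a random variable $Z$ with values in $\{1,2,\ldots,\infty\}$, put $[Z]=\sup_{u<\infty}u\,\P\{Z=u\}$. If the $Z_l$ are independent, then
$$u\,\P\Big\{\sum_lZ_l=u\Big\}=\sum_l\E\Big[Z_l\mathbf 1_{[Z_l=u-\sum_{l'\ne l}Z_{l'}]}\Big]\le\sum_l[Z_l],$$
so $[\cdot]$ is subadditive. Next, let $Z'$ be the time of the $Z$-th success in Bernoulli$(p)$ trials independent of $Z$. Then
$$u\,\P\{Z'=u\}=\sum_jj\,\P\{Z=j\}\binom ujp^j(1-p)^{u-j}\le[Z].$$
Every lifetime satisfies $[\tau]\le2$, because $\tau$ is uniform on $\{t_R+1,\ldots,2t_R\}$ given $R<\infty$. Let $U$ be independent and uniform on $\{1,\ldots,s\}$, so that $[U]=1$, and let $\zeta$ be the time at which the $U$-th token reaches $A$. By (B), $\zeta$ is a sum of $i+1$ independent variables of the type $Z'$, one for each strict ancestor of $A$ and one for $U$. Therefore $[\zeta]\le2i+1$. The left-hand side in the lemma equals $s\,\P\{\zeta=n+1\}$.\fin

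\begin{lem}\label{kd}
Let $T_j$ be the random $k$-$d$ tree cut at level $j$. If the marginals of $\bX$ are nonatomic, then $\E L(T_j)\to L^\star$ as $j\to\infty$.
\end{lem}
\pf{Lemma \ref{kd}} After a monotone transformation of the axes, we may assume that $\bX\in[0,1]^d$. Let $Z$ and $Z'$ be independent and bounded, with the same continuous distribution function $F$. Conditioning on $\mathbf 1_{[Z>z]}$ lowers the expected variance of $Z$ by at least $4\,\mathrm{Cov}(Z,\mathbf 1_{[Z>z]})^2$. When $z$ is drawn from $F$, this covariance has mean $\mathrm{Cov}(Z,F(Z))=\frac14\E|Z-Z'|$.

Given $\cT$ and $\bX$, draw $\bX_j'$ from $\mu$ conditioned on the leaf of $T_j$ that contains $\bX$. Let $v_j$ be the expected sum of the variances of the $d$ coordinates within that leaf. By the preceding remark and Jensen's inequality,
$$v_j-v_{j+1}\ge\frac1{4d}\sum_{l=1}^d\big(\E|(\bX-\bX'_j)_l|\big)^2.$$
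As $v_j\ge0$, we get $\E\|\bX-\bX_j'\|\to0$. Both points have law $\mu$, so approximating $f$ in $L^1(\mu)$ by Lipschitz functions gives $\E|f(\bX)-f(\bX_j')|\to0$. This quantity bounds $\E\cE(T_j)$, because $\Gamma(A)\le\int_A|f-\bar f(A)|\,\mathrm d\mu$.\fin

It remains to show that a machine with little memory cannot detect the needles. Consider the distributions (\ref{prior}), for any $K\ge1$ and $0<\alpha\le1/2$.
\begin{pro}\label{needles}
Let $Z_0$ be fixed and $Z_t=F_t(Z_{t-1},X_t,Y_t)$, where the $F_t$ are measurable maps into a set of at most $2^b$ states. Consider the law of $Z_n$, $n\ge2$, when the data are i.i.d.\ from $P_0$, and its law when $\xi$ is drawn once and the data are then i.i.d.\ from $P_\xi$. Their total variation distance is at most
$$C\log n\sqrt{\frac{nb\,\alpha\log(e/\alpha)}K},$$
where $C$ is a universal constant.
\end{pro}
\pf{Proposition \ref{needles}} Write $\KL$ for the Kullback--Leibler divergence, $I$ for the mutual information, and $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. We use $H^2\le\KL$, and also
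\begin{equation}\label{hell}
\KL(p\|p')\le(2+\log\lambda)H^2(p,p')\quad\mbox{if }p\le\lambda p'
\end{equation}
\citep[][Lemma 7.23]{Massart}. Put $\alpha'=\alpha\log(e/\alpha)$, write $X_1^\ell=(X_1,\ldots,X_\ell)$, and let $\xi_{-i}$ be $\xi$ without its $i$-th entry.
\medskip

\noindent\emph{Step 1. One label.} Let an output have law $p_y$ when a label $Y$ equals $y$, and put $p_\theta=\theta p_1+(1-\theta)p_0$. For $\theta\in\{2/5,4/5\}$ we have $p_\theta\ge(p_0+p_1)/5$. Bounding $\KL$ by the $\chi^2$ divergence,
\begin{align*}
\KL(p_{3/5}\|p_\theta)&\le\frac1{25}\sum\frac{(p_1-p_0)^2}{p_\theta}\le\frac25H^2(p_0,p_1)\\
&\le2\Big(\frac35\KL(p_1\|p_{3/5})+\frac25\KL(p_0\|p_{3/5})\Big).
\end{align*}
The last expression is twice the information between $Y$ and the output when $Y$ is Bernoulli$(3/5)$.
\medskip

\noindent\emph{Step 2. The state knows little about $\xi$.} We claim that, for every $\ell$,
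\begin{equation}\label{info}
\sum_{i=1}^KI(\xi_i;Z_\ell\,|\,\xi_{-i},X_1^\ell)\le Cb\alpha'\Big(1+\frac\ell K\Big).
\end{equation}
Fix $X_1^\ell$, $i$ and $\xi_{-i}$. Let $\Lambda_z$ be the law of $Z_\ell$ when $\xi_i=z$, let $\Lambda$ be the mixture of these laws over $\xi_i$, and set $\Delta=\KL(\Lambda_0\|\Lambda_1)+\KL(\Lambda_0\|\Lambda_{-1})$. By convexity, $\KL(\Lambda_0\|\Lambda)\le\alpha\Delta/2$. The triangle inequality then gives $H^2(\Lambda_{\pm1},\Lambda)\le4\Delta$. Since $\Lambda_{\pm1}\le(2/\alpha)\Lambda$, (\ref{hell}) shows that the information between $\xi_i$ and $Z_\ell$ is
\begin{equation}\label{mix}
(1-\alpha)\KL(\Lambda_0\|\Lambda)+\frac\alpha2\sum_{z=\pm1}\KL(\Lambda_z\|\Lambda)\le C\alpha'\Delta.
\end{equation}
For $t\le\ell$, let $t^+$ be the time just before the next visit to the slot of $X_t$, with $t^+=\ell$ if there is no further visit up to time $\ell$. The law of the state before the first visit to slot $i$ does not depend on $\xi_i$. If $X_t$ is in slot $i$, then the transition from $Z_{t-1}$ to $Z_{t^+}$ depends on $\xi_i$ only through $Y_t$. By the chain rule for $\KL$ and Step 1,
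\begin{equation}\label{chain}
\Delta\le4\sum_{t:\,X_t\in\mathrm{slot}\ i}I(Y_t;Z_{t^+}\,|\,Z_{t-1},\xi_i=0).
\end{equation}
Now keep only the $X$'s fixed, and put $J(t,u)=I(Y_t;Z_u|Z_{t-1},\xi)$ for $t\le u$. As $\P\{\xi_i=0\}\ge1/2$, the average over $\xi_{-i}$ of the $t$-th term in the sum (\ref{chain}) is at most $2J(t,t^+)$. Given $\xi$ and $Y_1^{t-1}$, the law of $(Y_t,Z_u)$ depends on $Y_1^{t-1}$ only through $Z_{t-1}$. Hence $J(t,u)=I(Y_t;Z_u|Y_1^{t-1},\xi)$, and
$$\sum_{t\le u}J(t,u)=I(Y_1^u;Z_u|\xi)\le b.$$
Moreover, $J(t,u)$ is a function of $X_1^u$ alone, whereas $t^+=u<\ell$ requires that $X_{u+1}$ fall in the slot of $X_t$. Therefore
$$\E\sum_{t\le\ell}J(t,t^+)\le\E\sum_{t\le\ell}J(t,\ell)+\frac1K\sum_{u<\ell}\E\sum_{t\le u}J(t,u)\le b\Big(1+\frac\ell K\Big).$$
With (\ref{mix}) and (\ref{chain}), this proves (\ref{info}).
\medskip

\noindent\emph{Step 3. The state knows little about the future.} Let $\mathcal D$ consist of the next $\ell$ observations, drawn with the same $\xi$, and let $\mathcal U$ be the set of slots they visit. Their positions are independent of $(\xi,Z_\ell)$, and their labels depend on $\xi$ only through $(\xi_i)_{i\in\mathcal U}$. Apply the chain rule to these entries. Conditioning further on variables independent of $\xi_i$ can only increase the information about $\xi_i$, so
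\begin{equation}\label{future}
I(Z_\ell;\mathcal D)\le\sum_{i=1}^K\P\{i\in\mathcal U\}\,I(\xi_i;Z_\ell\,|\,\xi_{-i},X_1^\ell)\le\frac{Cb\alpha'\ell}K.
\end{equation}
Here we used (\ref{info}) and $\P\{i\in\mathcal U\}\le\min(1,\ell/K)$.
\medskip

\noindent\emph{Step 4. Interpolation.} By padding with identity maps, we may assume that $n$ is a power of two. For $\ell=1,2,4,\ldots,n$, let $\Pi_\ell$ be the law of $Z_n$ when $\xi$ is drawn afresh for each block of $\ell$ observations. Since $\E\xi_i=0$, the law $\Pi_1$ is that of $Z_n$ under $P_0$, while $\Pi_n$ is its law under the mixture.

To compare $\Pi_{2\ell}$ with $\Pi_\ell$, consider a block of $2\ell$ observations and fix the state at its start. The state at its end is a function of the state at its middle and of the second half of the block. This pair has its joint law in the first experiment, and the product of the same marginals in the second. The divergence between the two transitions is therefore bounded by (\ref{future}), which holds for any initial state and any maps. The chain rule over the $n/(2\ell)$ blocks gives
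$$\KL(\Pi_{2\ell}\|\Pi_\ell)\le\frac{Cnb\alpha'}K.$$
Apply Pinsker's inequality, and sum over the $\log_2n$ values of $\ell$.\fin

\end{document}
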